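# A Short Proof Of The Tight Mean-Variance Bound On The Expected Highest Order Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Natarajan and Teo found the largest possible value of $E[x_{n:n}]$ for $n\ge 2$ arbitrarily dependent random variables with given means and given positive variances. We derive their theorem from one identity: the amount by which $E[x_{n:n}]$ falls short of their bound is the expected squared distance, in a weighted Euclidean norm, from the random vector to a set of $n$ points. Validity of the bound is then immediate, and tightness only requires writing the mean vector as an average of these points. The proof uses a difference of two squares and the intermediate value theorem. The same calculation shows that the extremal distribution is unique, and extends to deterministic variables and to sums of the largest order statistics.

## 1 Introduction

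Consider a random vector $\boldsymbol{x}=(x_1,\ldots,x_n)$ whose coordinates, sorted in increasing order, are $x_{1:n}\le\cdots\le x_{n:n}$. We call its distribution *feasible* if $E[x_i]=\mu_i$ and $Var[x_i]=\sigma_i^2$ for every $i$. The dependence among the coordinates is unrestricted. Unless stated otherwise, $n\ge2$ and $0<\sigma_i<\infty$.

**Definition 1** *The tight bound $Z^*_{k:n}$ is the supremum of $E[x_{k:n}]$ over all feasible distributions.*

The main result of Bertsimas, Natarajan and Teo [3, Theorems 2 and 3] is that $Z^*_{n:n}$ is attained and equals the minimum over $z\in\mathbb{R}$ of the strictly convex function

$$f(z)=z+\frac12\sum_{i=1}^n\left[\mu_i-z+\sqrt{(\mu_i-z)^2+\sigma_i^2}\right].\tag{1}$$

Our purpose is to give a simpler proof of this result.

### Earlier Bounds And Proofs

Arnold and Groeneveld [1] and Aven [2] gave closed form bounds on $E[x_{n:n}]$ that are tight for identical means and variances, but not in general. The proof of the tight bound in [3] starts from a reformulation with $n$ decision variables, going back to Meilijson and Nadas [9], and then reduces these to one. It can be shortened by starting from the inequality of Lai and Robbins [7], as Papadatos [11] does for the analogous problem on the range. This gives the shortest earlier argument known to us:

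$$E[x_{n:n}]\ \le\ z+\sum_{i=1}^nE[(x_i-z)^+]\ \le\ f(z).\tag{2}$$

The second step is Scarf's bound [12] for variables on the real line, proved by passing to absolute values and applying the Cauchy-Schwarz inequality. One then constructs a feasible distribution and verifies that it loses nothing in either step.

Natarajan, Song and Teo [10] take a different route, through a concave maximization over the probabilities with which each variable is the largest. Recovering (1) from their formulation takes a further duality step.

### Contributions

(a) In Section 2, we replace both inequalities in (2), and the verification that they are tight, by a single identity. This proves the full theorem without appeal to any earlier bound. It also gives the exact gap for every feasible distribution. We then treat variables with zero variance.

(b) In Section 3, we apply the same calculation to the sum of the $k$th through $n$th order statistics for $2\le k\le n$. Tightness of that bound is obtained in [3] by citing a general theorem on combinatorial optimization. Here it comes from an explicit distribution with at most $n$ atoms.

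The bounds, and the extremal distribution for the highest order statistic, are due to [3]. The ingredients of the identity are also classical. The quadratic $(t+r)^2/(4r)$ is the standard majorant of $t^+$ behind Scarf's bound (see [12], [6, Section 6.5], and Isii [5] for the general method). Writing a maximum of affine functions as a quadratic minus a squared distance is familiar from Voronoi diagrams [4]. Our contribution is to combine the two so that no intermediate estimate is needed.

## 2 The Bound On The Expected Highest Order Statistic

Fix $z\in\mathbb{R}$ and put

$$r_i=\sqrt{(\mu_i-z)^2+\sigma_i^2}>0,$$

so that $E[(x_i-z)^2]=r_i^2$ under every feasible distribution. Define $n$ points $\boldsymbol{v}^1,\ldots,\boldsymbol{v}^n$ and a norm on $\mathbb{R}^n$, all depending on $z$, by

$$v^j_i=\begin{cases}z+r_i,& i=j,\\ z-r_i,& i\ne j,\end{cases}\qquad\qquad \|\boldsymbol{y}\|^2=\sum_{i=1}^n\frac{y_i^2}{4r_i}.$$

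**Proposition 1** *For every $z$ and every feasible distribution,*

$$E[x_{n:n}]=f(z)-E\Big[\min_{j}\|\boldsymbol{x}-\boldsymbol{v}^j\|^2\Big].\tag{3}$$

**Proof.** For each $j$,

$$x_j=z+\sum_{i=1}^n\frac{(x_i-z+r_i)^2}{4r_i}-\|\boldsymbol{x}-\boldsymbol{v}^j\|^2,\tag{4}$$

because the terms with $i\neq j$ cancel and $(x_j-z+r_j)^2-(x_j-z-r_j)^2=4r_j(x_j-z)$. Maximize over $j$ and take expectations. The $i$th summand has expectation $\big(2r_i^2+2r_i(\mu_i-z)\big)/(4r_i)=(\mu_i-z+r_i)/2$, which gives (3). ■

### 2.1 Attaining The Bound

By (3), any feasible distribution carried by the points $\boldsymbol{v}^j$ is optimal. It remains to find a $z$ for which one exists.

**Theorem 1** *(Bertsimas, Natarajan and Teo [3]) Let $n\ge2$ and let all $\sigma_i$ be positive. Then $f$ is strictly convex,*

$$Z^*_{n:n}=\min_{z\in\mathbb{R}}f(z),$$

*and this value is attained by a feasible distribution with $n$ atoms.*

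**Proof.** The numbers

$$p_i(z)=\frac12\left(1+\frac{\mu_i-z}{r_i}\right)\in(0,1)$$

are continuous in $z$, and tend to $1$ as $z\to-\infty$ and to $0$ as $z\to+\infty$. Hence $\sum_ip_i(z^*)=1$ for some $z^*$. Take $z=z^*$ and let $\boldsymbol{x}=\boldsymbol{v}^j$ with probability $p_j$. Then

$$E[x_i]=z^*-r_i+2r_ip_i=\mu_i,\qquad Var[x_i]=r_i^2-(\mu_i-z^*)^2=\sigma_i^2,\tag{5}$$

where the second equation uses $(x_i-z^*)^2\equiv r_i^2$. So this distribution is feasible, and by (3) it has $E[x_{n:n}]=f(z^*)$. Also by (3), $Z^*_{n:n}\le f(z)$ for every $z$. Therefore $Z^*_{n:n}=f(z^*)=\min f$. Finally, $f''=\sum_i\sigma_i^2/(2r_i^3)>0$. ■

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark:** The two gaps in (2) add up to the last term of (3). Handling them together is what shortens the argument. There are no positive parts or absolute values to estimate, and no equality cases to check. In particular, we never evaluate the maximum at the atoms. The minimality of $z^*$ comes out as a consequence, and differentiation is used only to record strict convexity.

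### 2.2 Extremal And Nearly Extremal Distributions

Since (3) is exact, it also describes the distributions that come close to the bound. In the next statement, $r_i$, $p_i$, $\boldsymbol{v}^j$ and the norm are evaluated at $z^*$.

**Corollary 1** *Under the assumptions of Theorem 1, suppose a feasible distribution has $E[x_{n:n}]=Z^*_{n:n}-\delta$. Let $J$ be the first index with $x_J=x_{n:n}$, and let $\pi_i=P(J=i)$. Then*

$$\sum_{i=1}^nr_i(\pi_i-p_i)^2\ \le\ E\|\boldsymbol{x}-\boldsymbol{v}^J\|^2\ =\ \delta.$$

*In particular, the extremal distribution is unique.*

**Proof.** By (4), $\boldsymbol{v}^J$ is a nearest point to $\boldsymbol{x}$ among the $\boldsymbol{v}^j$, so the equality is (3). The $i$th coordinate of $E[\boldsymbol{x}-\boldsymbol{v}^J]$ is $2r_i(p_i-\pi_i)$, so the inequality is Jensen's. If $\delta=0$, then $\boldsymbol{x}=\boldsymbol{v}^J$ almost surely and $\pi_i=p_i$ for all $i$. ■

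### 2.3 Extension To Deterministic Variables

Variables with zero variance affect the maximum only through the largest of their values, say $K$. They are therefore covered by the following result, which is Eq. (17) of [3].

**Theorem 2** *For $n\ge1$ variables with positive variances and any real $K$, the largest value of $E[\max(x_{n:n},K)]$ over feasible distributions is $\min_{z\ge K}f(z)$.*

**Proof.** Add the point $\boldsymbol{v}^0=(z-r_1,\ldots,z-r_n)$. Eq. (4) holds for $j=0$ with $z$ on the left hand side, so

$$E[\max(x_{n:n},z)]=f(z)-E\Big[\min_{0\le j\le n}\|\boldsymbol{x}-\boldsymbol{v}^j\|^2\Big].\tag{6}$$

Thus $f(z)$ is an upper bound whenever $z\ge K$.

If $\sum_ip_i(K)\le1$, take $z=K$. Otherwise take $z>K$ with $\sum_ip_i(z)=1$. Give mass $p_j$ to $\boldsymbol{v}^j$ for $j\ge1$, and any remaining mass to $\boldsymbol{v}^0$. This distribution is feasible as in (5), and the last term of (6) vanishes. Moreover $\max(x_{n:n},z)=\max(x_{n:n},K)$ almost surely, since either $z=K$, or $\boldsymbol{v}^0$ has no mass and $x_{n:n}>z>K$. ■

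## 3 Bounds On The Expected $k$th Order Statistic

We now replace the index $j$ by a set of indices. The only additional tool is Madow's systematic sampling [8], which we verify in the proof.

**Theorem 3** *([3, Theorem 5]) Let all $\sigma_i$ be positive, let $2\le k\le n$, and put $m=n-k+1$. The largest value of $E[\sum_{i=k}^nx_{i:n}]$ over feasible distributions is*

$$\min_{z\in\mathbb{R}}\big(f(z)+(m-1)z\big).\tag{7}$$

*It is attained by a distribution with at most $n$ atoms.*

**Proof.** For $S\subseteq\{1,\ldots,n\}$ with $|S|=m$, let $\boldsymbol{v}^S$ have coordinates $z+r_i$ for $i\in S$ and $z-r_i$ for $i\notin S$. The cancellation in (4) now gives

$$\sum_{i\in S}x_i=mz+\sum_{i=1}^n\frac{(x_i-z+r_i)^2}{4r_i}-\|\boldsymbol{x}-\boldsymbol{v}^S\|^2.$$

Maximizing over $S$ and taking expectations,

$$E\Big[\sum_{i=k}^nx_{i:n}\Big]=f(z)+(m-1)z-E\Big[\min_{|S|=m}\|\boldsymbol{x}-\boldsymbol{v}^S\|^2\Big].$$

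It suffices to find a feasible distribution on the points $\boldsymbol{v}^S$ for some $z$.

As $0<m<n$, we can choose $z$ with $\sum_ip_i(z)=m$. Let $c_0=0$ and $c_i=p_1+\cdots+p_i$, and let $U$ be uniform on $[0,1)$. The integers

$$b_i=\lfloor U+c_i\rfloor-\lfloor U+c_{i-1}\rfloor$$

lie in $\{0,1\}$ because $0<p_i<1$, and their sum telescopes to $m$. Since $E\lfloor U+c\rfloor=c$ for every real $c$, we have $E[b_i]=p_i$. Hence $S=\{i:b_i=1\}$ has size $m$, and $\boldsymbol{x}=\boldsymbol{v}^S$ is feasible as in (5). The set $S$ can change only when $U$ reaches the fractional part of one of $-c_1,\ldots,-c_{n-1}$, so there are at most $n$ atoms. ■

For $k=1$ the expected sum is always $\sum_i\mu_i$. This is the infimum of the function in (7), approached as $z\to-\infty$.

The statistic $x_{k:n}$ is at most the average of the $m$ largest coordinates. Dividing (7) by $m$ therefore bounds $Z^*_{k:n}$ from above, as in [3, Theorem 6]. We make no claim that this bound is tight for general moments when $k<n$.

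### The identical moment case

Suppose $\mu_i=\mu$ and $\sigma_i=\sigma>0$ for all $i$, and $2\le k\le n$. In the distribution just constructed, all $r_i$ equal a common $r$ and all $p_i$ equal $p=m/n$. The $m$ largest coordinates all equal $z+r$, so the bound on $Z^*_{k:n}$ is attained. From $z+r=\mu+2r(1-p)$ and $\sigma^2=4r^2p(1-p)$ we recover the formula of Arnold and Groeneveld [1]:

$$Z^*_{k:n}=\mu+\sigma\sqrt{\frac{k-1}{n-k+1}}.$$

## 4 Summary

For given means and positive variances, the expected highest order statistic equals $f(z)$ minus an expected squared distance to $n$ points. A suitable $z$ allows that distance to vanish, which proves the theorem of Bertsimas, Natarajan and Teo. Changing the set of points gives their tight bounds with deterministic variables and for sums of the largest order statistics. Their semidefinite formulation under covariance information is a separate result and is not treated here.
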